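# Global minimization of nonlinear Rayleigh quotients on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the quotient $\|\nabla u\|_p/\|u\|_\alpha$ over zero-mean functions on a finite connected weighted graph, with fixed exponents $1\le p<\alpha<\infty$. We give randomized algorithms that come within a factor $1+\epsilon$ of its global minimum on every such graph. For fixed $\epsilon$, polynomially many convex subproblems suffice. This also holds for every pair of norms within a fixed factor of these two. For $1<p\le2<\alpha$, the original quotient needs a number of subproblems that is polynomial in $1/\epsilon$ as well. For the total variation ($p=1$) and fixed $\epsilon$, the running time is almost linear when the weights are polynomially bounded integers. The same time bound holds for the Cheeger cut on graphs that satisfy an isoperimetric inequality of fixed dimension, at the scale of their Cheeger constant.

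## 1 Introduction

Clustering and nonlinear spectral analysis both lead to the problem

$$\min_u R(u):=\frac{J(u)}{H(u)},\tag{1.1}$$

with $J$ and $H$ convex and absolutely one-homogeneous. Feld, Aujol, Gilboa & Papadakis (2019) approach it by the flow $u_t\in R(u)\partial H(u)-\partial J(u)$. Their main examples pair a difference-based functional on a graph with an $\ell^\alpha$ norm. Their scheme decreases $R$, and its cluster points are nonlinear eigenfunctions. Similar results hold for inverse power, steepest descent and proximal power methods (Hein & Bühler 2010, Bresson et al. 2012, Bungert & Burger 2021). For general graphs, they do not say how far the eigenvalue reached is from the smallest one.

We study the smallest eigenvalue itself,

$$\lambda=\min_{u\ne0,\ \sum_i u_i=0}\frac{\big(\sum_{\{i,j\}}w_{ij}|u_i-u_j|^p\big)^{1/p}}{\|u\|_\alpha}.\tag{1.2}$$

This is the best constant in a Sobolev inequality on the graph. For $(p,\alpha)=(1,2)$ it is the ground state value of the total variation, attained at a calibrable set. For $p=2$ the minimizers are ground states of a discrete Lane–Emden equation.

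Neighboring problems are hard. For $p=\alpha=1$ we obtain the uniform sparsest cut, which is within a factor two of the Cheeger cut. It can be approximated within $O(\sqrt{\log N})$ on $N$ vertices (Arora, Rao & Vazirani 2009), and a recent preprint shows that every constant factor is NP-hard (OpenAI 2026). For $(p,\alpha)=(2,4)$, replacing the gradient by a general matrix gives the $2\to4$ norm, which is NP-hard to compute to inverse polynomial accuracy (Barak et al. 2012).

There are two close positive results. For $p=2$, heat kernel bounds determine Sobolev constants up to a constant factor (Varopoulos 1985). Arora, Ge & Sinop (2013) approximate the sparsest cut within $1+\epsilon$ in time $2^{O(r)}\mathrm{poly}(N)$, provided sets of size $O(N/r)$ expand more than the optimum by a factor $C_\epsilon\sqrt{\log N\log r}$.

We show that when $\alpha>p$ no assumption on the geometry is needed. In Euclidean space, a function with bounded energy is approximated in the critical norm using a few dyadic cubes (Cohen et al. 1999). We construct a random substitute for these cubes on any graph, using only the inequality that defines $\lambda$.

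The construction adapts three known ideas. Mixing along successive flows comes from the cut-matching game (Khandekar, Rao & Vazirani 2009). Measuring progress by the square root of a martingale comes from evolving sets (Morris & Peres 2005). Our lower bound on currents extends to $p>1$ the monogamy inequality for minimum cuts (Hayden, Headrick & Maloney 2013).

### 1.1 Main contributions and plan of paper

The graph is connected, with $N$ vertices, $M$ edges and positive integer weights at most $W$. The exponents $1\le p<\alpha<\infty$ are fixed. Each algorithm succeeds with probability at least $1/2$, which repetition amplifies.

1. For fixed $\epsilon$, we solve (1.2) within $1+\epsilon$ by polynomially many convex subproblems. No co-area formula is needed, and both norms may be replaced by norms within a fixed factor of them (Theorem 3.1).
2. For $1<p\le2<\alpha$, we solve (1.2) by a number of subproblems polynomial in $N$, $\log W$ and $1/\epsilon$ (Theorem 3.2).
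3. For $p=1$ and fixed $\epsilon$, we need only $O(\log^3(NW))$ maximum flows. This takes time $M^{1+o(1)}$ when $W$ is polynomially bounded (Corollary 4.1).
4. The same bound holds for the Cheeger cut under the $d$-dimensional isoperimetric inequality (4.4), with fixed $d$ and $\kappa$ (Corollary 4.2). That inequality guarantees the condition of Arora, Ge & Sinop only for $r\gtrsim(\log N)^{d/2}$, where their bound is superpolynomial if $d>2$.

Section 2 constructs the random cells. Section 3 uses them to initialize and perturb the inverse power method. Section 4 treats total variation and Cheeger cuts. The appendices deal with finite precision, and show that item 2 fails for $p=1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 1.2 Mathematical notations and setting

**Energies.** Let $V$ be the vertex set, with $N\ge2$, $W\ge2$ and $0<\epsilon\le1$. Orient each edge $e=(i,j)$ and put

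$$\nabla_eu=u_i-u_j,\qquad E(u)=\sum_ew_e|\nabla_eu|^p,\qquad \operatorname{cut}(B)=E(\mathbf 1_B).$$

We write $\bar u$ for the mean and $X_0=\{u:\bar u=0\}$. If $|\operatorname{supp}v|\le N/2$, then

$$\tfrac12\|v\|_\alpha\le\|v-\bar v\|_\alpha\le2\|v\|_\alpha.\tag{1.3}$$

For the first inequality, note that $\|v\|_\alpha\le\|v-\bar v\|_\alpha+|\bar v|(N/2)^{1/\alpha}$, and that $v-\bar v=-\bar v$ on at least $N/2$ vertices. Connectedness and a test with one vertex give $N^{-2}\le\lambda\le2NW$.

**Cost.** A *step* is one exactly solved convex subproblem, together with a subgradient evaluation and polynomially many arithmetic operations. The subproblem either minimizes a $p$-energy with prescribed values on a graph with at most $2N$ vertices, or maximizes a linear function over a ball of $J$.

## 2 Random coarsening by flows

### 2.1 Currents between random terminals

A *network* is a weighted graph with a set $\mathcal T$ of distinguished vertices, called terminals. The capacity $\operatorname{cap}(\tau)$ of a terminal is the least energy of a function equal to $1$ at $\tau$ and $0$ at the other terminals.

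Given sources $\mathcal S\subseteq\mathcal T$, call the other terminals sinks, and define a *current* $z$ as follows.

- If $p>1$, the network is assumed connected. Let $v$ minimize the energy subject to $v=\mathbf 1_{\mathcal S}$ on $\mathcal T$, so that $0\le v\le1$. Put $z_e=w_e\varphi(\nabla_ev)$, where $\varphi(a)=|a|^{p-1}\operatorname{sign}a$.
- If $p=1$, let $z$ be an acyclic maximum flow from the sources to the sinks which enters no source and leaves no sink. Flows and minimum cuts are always chosen by a fixed rule.

In both cases $|z_e|\le w_e$. The current is a sum of amounts $f_P\ge0$ carried along directed paths $P$ from sources to sinks, with no terminal in their interior.

**Lemma 2.1** (Transport). *For all edge lengths $\xi_e\ge0$,*

$$\sum_Pf_P\Big(\sum_{e\in P}\xi_e\Big)^p\le\sum_ew_e\xi_e^p.$$

*Proof.* For $p=1$ this follows from $|z_e|\le w_e$. For $p>1$, the potential decreases strictly from $1$ to $0$ along $P$. Hölder's inequality gives

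$$\Big(\sum_{e\in P}\xi_e\Big)^p\le\sum_{e\in P}\xi_e^p|\nabla_ev|^{1-p}.$$

Multiply by $f_P$, sum, and use $\sum_{P\ni e}f_P=w_e|\nabla_ev|^{p-1}$. ∎

**Lemma 2.2** (Overlapping cuts). *Let $Y_1,\dots,Y_r$ be vertex sets, $r\ge3$. Put $n=\sum_l\mathbf 1_{Y_l}$ and $Z_l=Y_l\cap\{n=1\}$. Then*

$$\sum_l\operatorname{cut}(Y_l)\ge\sum_l\operatorname{cut}(Z_l)+\sum_{j=2}^{r-1}\operatorname{cut}(\{n>j\}).$$

*Proof.* We compare how often an edge $xy$ with $n(x)\ge n(y)$ is counted. If $n(x)\le1$, both sides count it equally often. Otherwise the left side counts it at least $n(x)-n(y)$ times. The right side counts it $n(x)-n(y)$ times if $n(y)\ge2$, and $n(y)+n(x)-2\le n(x)-n(y)$ times if $n(y)\le1$. ∎

The next lemma shows that a single convex problem serves all terminals at once.

**Lemma 2.3** (Emission). *Make each terminal a source independently with probability $1/3$. Conditionally on $\tau$ being a source, its expected outgoing current is at least $c_p\operatorname{cap}(\tau)$. Here $c_p\in(0,1]$ depends only on $p$, and $c_1=1/3$.*

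*Proof.* Color the other terminals independently and uniformly, with classes $\mathcal S_1,\mathcal S_2,\mathcal S_3$. Each set $\mathcal S_l\cup\{\tau\}$ has the conditional law in the statement. Let $\iota_l$ be the current leaving $\tau$ for this source set. It suffices to prove $\sum_l\iota_l\ge3c_p\operatorname{cap}(\tau)$ for every coloring.

Let $p=1$, and let $Y_l$ be the source side of a minimum cut. The terminals in $Z_l$ are exactly $\mathcal S_l$, and they emit at most $\operatorname{cut}(Z_l)$. Hence $\iota_l\ge\operatorname{cut}(Y_l)-\operatorname{cut}(Z_l)$. The only terminal in $\{n=3\}$ is $\tau$, so Lemma 2.2 gives $\sum_l\iota_l\ge\operatorname{cap}(\tau)$.

Let $p>1$, and let $v_l$ be the three potentials. Currents are conserved away from terminals. Therefore

$$\iota_l=\sum_ew_e\varphi(\nabla_ev_l)\nabla_e\phi$$

for every $\phi$ admissible for $\operatorname{cap}(\tau)$. The functions

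$$\phi_{kl}=(v_k+v_l-1)_+\quad(k<l),\qquad\psi=(4\min_lv_l-3)_+$$

are all admissible. Writing $a_l=\nabla_ev_l$, we obtain

$$2\sum_l\iota_l=\sum_ew_e\sum_{k<l}\big(\varphi(a_k)+\varphi(a_l)\big)\nabla_e\phi_{kl}.\tag{2.1}$$

Each term is nonnegative, since each factor is zero or has the sign of $a_k+a_l$.

Suppose $\nabla_e\psi\ne0$. Then $v_k+v_l-1$ exceeds $1/2$ at one endpoint of $e$ and is at least $-1$ at the other. Thus $|\nabla_e\phi_{kl}|\ge|a_k+a_l|/3$, and the inner sum in (2.1) is at least one third of

$$D(a)=\sum_{k<l}\big(\varphi(a_k)+\varphi(a_l)\big)(a_k+a_l).$$

The function $D$ is continuous and $p$-homogeneous. It vanishes only if the three numbers are pairwise opposite, that is, only at $a=0$. Hence

$$D(a)\ge c\max_l|a_l|^p\ge c\,4^{-p}|\nabla_e\psi|^p$$

for some $c=c(p)>0$. Summing over the edges finishes the proof. ∎

### 2.2 Generating cells

Given a partition of $V$ into *cells* and a number $K>0$, the *$K$-network* has one new terminal for each cell. This terminal is joined to every vertex of its cell by an edge of weight $K$. The cells of a map $\ell:V\to V$ are its nonempty fibers.

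Fix $0<\theta<1$ and $\Lambda,m>0$, and assume

$$E(v)\ge\Lambda\,|\{v\ge1\}|^\theta\qquad\text{whenever }v\ge0,\ |\operatorname{supp}v|\le2m.\tag{2.2}$$

Put $b_p=c_p3^{-p}/2$, $\gamma=b_p^2/24$ and $m_t=(1+\gamma)^t$. Let $K_t$ be the largest power of two not exceeding $\Lambda m_t^{\theta-1}$.

---

**Algorithm 1:** Random coarsening

**Data:** $p,\theta,\Lambda,m$. **Result:** a map $\ell:V\to V$.

**Initialization:** $\ell_0=\mathrm{id}$.

**For** $t=0,1,\dots$, **while** $m_t<m$:

1. Form the $K_t$-network of the cells of $\ell_t$. Make each terminal a source independently with probability $1/3$, and decompose the current into paths.
2. Let $f_{ij}=f_{ji}$ be the amount on paths whose first and last vertices in $V$ are $i$ and $j$, in either order.
3. Toss one fair coin to activate either all source cells or all sink cells.
4. For $i$ in an active cell, set $\pi(i)=j$ with probability $f_{ij}/K_t$. In all remaining cases set $\pi(i)=i$.
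5. Set $\ell_{t+1}=\ell_t\circ\pi$.

---

The probabilities are well defined, since $\sum_jf_{ij}$ is the current on the terminal edge at $i$ and so is at most $K_t$.

**Theorem 2.1** (Coarsening). *Assume (2.2). Algorithm 1 uses at most $C\log(2+m)$ steps. With $n_x=|\ell^{-1}(x)|$, its output satisfies, for every $x\in V$ and $u:V\to\mathbb R$,*

$$\mathbb E\,n_x=1,\qquad\mathbb E\sqrt{n_x}\le\frac2{\sqrt m},\qquad\mathbb E\|u-u\circ\ell\|_p^p\le C\,m^{1-\theta}\,\frac{E(u)}\Lambda.$$

*The constant $C$ depends only on $p$ and $\theta$.*

*Proof.* The number of steps is clear.

*Approximation.* Condition on the past and on the current in round $t$. For $i\neq j$ we have $\mathbb P(\pi(i)=j)=f_{ij}/(2K_t)$. This transition matrix is symmetric, hence doubly stochastic. It follows that the fiber sizes are martingales, which gives $\mathbb En_x=1$. It also follows that

$$\mathbb E\|(u-u\circ\ell_t)\circ\pi\|_p^p=\mathbb E\|u-u\circ\ell_t\|_p^p.$$

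Apply Lemma 2.1 with $\xi=|\nabla u|$ on the original edges and $\xi=0$ on the terminal edges. This gives $\mathbb E\|u-u\circ\pi\|_p^p\le E(u)/K_t$. Since

$$u-u\circ\ell_{t+1}=(u-u\circ\pi)+(u-u\circ\ell_t)\circ\pi,$$

Minkowski's inequality yields

$$\big(\mathbb E\|u-u\circ\ell\|_p^p\big)^{1/p}\le\sum_{t:\,m_t<m}\Big(\frac{2m_t^{1-\theta}E(u)}\Lambda\Big)^{1/p}.$$

The sum is geometric, which proves the third assertion.

*Capacity of a small cell.* Let $Q$ be a cell in round $t$, of size $n\le m_t$. Let $v$ be admissible for the capacity of its terminal. If $|v_i-\mathbf 1_Q(i)|>1/3$ for at least $n/2$ vertices $i\in V$, the terminal edges have energy at least $3^{-p}K_tn/2$.

Otherwise $(3v-1)_+$, restricted to $V$, has support of size at most $3n/2\le2m$. It is at least $1$ on $n/2$ or more vertices. By (2.2),

$$3^pE(v|_V)\ge\Lambda(n/2)^\theta\ge K_tn/2.$$

The capacity is therefore at least $3^{-p}K_tn/2$.

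*Growth.* Consider a nonempty fiber $Q=\ell_t^{-1}(x)$ of any size $n$, and put $o=\sum_{i\in Q}\sum_jf_{ij}/K_t\le n$. Given the current and the coin, its next size $n'$ has mean $n-o$ if $Q$ is active, and $n+o$ otherwise. By Jensen's inequality, given the current,

$$\mathbb E\sqrt{n'}\le\tfrac12\big(\sqrt{n+o}+\sqrt{n-o}\big)\le\sqrt n\Big(1-\frac{o^2}{8n^2}\Big).$$

Now condition only on the past. If $n\le m_t$, Lemma 2.3 and the capacity bound give $\mathbb E\,o^2\ge b_p^2n^2/3$. If $n>m_t$, then $\sqrt n\le n/\sqrt{m_t}$. An empty fiber stays empty. In all cases,

$$\mathbb E\sqrt{n'}\le(1-\gamma)\sqrt n+\gamma\,n/\sqrt{m_t}.$$

The numbers $y_t=\sqrt{m_t}\,\mathbb E|\ell_t^{-1}(x)|^{1/2}$ thus satisfy

$$y_0=1,\qquad y_{t+1}\le(1+\gamma/2)\big((1-\gamma)y_t+\gamma\big).$$

Induction gives $y_t\le2$. At termination $m_t\ge m$, which proves the second assertion. ∎

**Lemma 2.4** (Few cells). *Let $\kappa\ge1$ and $\eta>0$, and let $\delta>0$ be sufficiently small in terms of $p,\theta,\kappa,\eta$. Suppose*

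$$|a|\le1,\qquad|\operatorname{supp}a|\le s,\qquad E(a)\le\kappa\Lambda s^\theta.$$

*Assume (2.2) for $m=\delta s$ and run Algorithm 1. With probability at least $1/2$ there is a function $b$, equal to $a\circ\ell$ on at most $4/\delta^2$ cells and zero elsewhere, such that*

$$|\operatorname{supp}b|\le4s,\qquad\|a-b\|_p^p\le\eta s.$$

*Proof.* Let $b=a\circ\ell$ on cells of size at least $\delta m$, and $b=0$ elsewhere. Theorem 2.1 gives $\mathbb E|\operatorname{supp}b|\le s$ and

$$\mathbb E\|a-a\circ\ell\|_p^p\le C\kappa\delta^{1-\theta}s,\qquad\mathbb E\|a\circ\ell-b\|_p^p\le\sum_{x\in\operatorname{supp}a}\sqrt{\delta m}\;\mathbb E\sqrt{n_x}\le2\sqrt\delta\,s.$$

For small $\delta$, Markov's inequality shows that each claimed bound fails with probability at most $1/4$. Every cell in $\operatorname{supp}b$ has at least $\delta^2s$ vertices, which bounds their number. ∎

## 3 Rayleigh quotient minimization

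In this section $\theta=p/\alpha$. We try $O(\log(NW))$ powers of two for $\Lambda^{1/p}$ and keep the best result. We may therefore assume

$$\lambda/4\le\Lambda^{1/p}\le\lambda/2.\tag{3.1}$$

By (1.3),

$$\Lambda\|v\|_\alpha^p\le E(v)\qquad\text{if }|\operatorname{supp}v|\le N/2.\tag{3.2}$$

In particular, (2.2) holds for $m\le N/4$.

### 3.1 Generating starting points

**Proposition 3.1** (Sampling). *For each $\eta>0$ there is $C=C(p,\alpha,\eta)$ with the following properties.*

1. *In $C\log N$ steps one can sample $y$ such that, for each $g$ with $\|g\|_\alpha\le1$ and $E(g)\le\Lambda$,*
$$\mathbb P(\|y-g\|_\alpha\le\eta)\ge N^{-C}.$$
2. *Given $\omega\ge0$ with $\|\omega\|_\alpha\le1$, in $C\log N$ steps one can sample $y$ such that, for each $g$ with $|g|\le\omega$ and $E(g)\le\Lambda$,*
$$\mathbb P(\|y-g\|_\alpha\le\eta)\ge1/C.$$

*Proof.* We use dyadic truncation, as in (Bakry et al. 1995). Write $g=\sum_{k\in\mathbb Z}g_k$, where

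$$g_k=\operatorname{sign}(g)\min\{(|g|-2^k)_+,\,2^k\}.$$

We have $\sum_k|\nabla_eg_k|=|\nabla_eg|$, so $\sum_kE(g_k)\le\Lambda$. If $|\operatorname{supp}g_k|\le N/2$, then (3.2) applies to $g_k$. For the other levels, $\|g_k\|_\alpha\le2^kN^{1/\alpha}\le2^{1/\alpha}$, and these bounds form a geometric series. Together this gives $\sum_k\|g_k\|_\alpha^p\le5$.

Call $k$ *significant* if $\|g_k\|_\alpha\ge\sigma$. There are at most $5\sigma^{-p}$ significant levels. At each vertex, any subsum of the $|g_k|$ is at most three times its largest term. Hence

$$\Big\|\sum_{k\text{ not significant}}g_k\Big\|_\alpha^\alpha\le5\cdot3^\alpha\sigma^{\alpha-p}.$$

Since $\alpha>p$, we can fix $\sigma$ so that this norm is at most $\eta/2$.

For a significant level put $s=2^{-k\alpha}$ and $a=2^{-k}g_k$. Then

$$|a|\le1,\qquad\sigma^\alpha s\le|\operatorname{supp}a|\le s,\qquad E(a)\le\Lambda s^\theta.$$

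In particular $1\le s\le N\sigma^{-\alpha}$. Apply Lemma 2.4 with accuracy $\eta'$ and with $\delta\le\sigma^\alpha/4$, so that $m\le N/4$. Round the values of $b$ toward zero to multiples of $\eta'$. The result $\tilde b$ satisfies

$$\|g_k-2^k\tilde b\|_\alpha\le(2^{\alpha-p}\eta')^{1/\alpha}+4\eta'.$$

For small $\eta'$, these errors add up to at most $\eta/2$.

The sampler makes uniform guesses. It first guesses the significant levels among the $O(\log N)$ possibilities, and runs Algorithm 1 independently for each. It then guesses the boundedly many cells and values of each $\tilde b$, and returns the sum of the functions $2^k\tilde b$. All runs and guesses succeed with probability at least $N^{-C}$. This proves part 1.

For part 2 put $B_k=\{\omega>2^k\}$. Then

$$\operatorname{supp}g_k\subseteq B_k,\qquad|B_k|\le2^{-k\alpha},\qquad\sum_k2^{k\alpha}|B_k|\le2.$$

A significant level has $2^{k\alpha}|B_k|\ge\sigma^\alpha$. So it belongs to a known list of at most $2\sigma^{-\alpha}$ levels.

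Replace $\tilde b$ by $\tilde b\mathbf 1_{B_k}$, which does not increase the error. Then discard the cells that meet $B_k$ in fewer than $\eta'\delta^2s$ vertices. This changes $\tilde b$ on at most $4\eta's$ vertices and adds at most $(4\eta')^{1/\alpha}$ to the error, which is again acceptable for small $\eta'$. At most $1/(\eta'\delta^2)$ cells of the partition remain eligible, and they are known. Every guess is now made from a list of bounded length. ∎

**Theorem 3.1** (Global minimization). *Let $1\le p<\alpha<\infty$ and $\kappa\ge1$. Let $J,H$ be norms on $X_0$ with*

$$E^{1/p}\le J\le\kappa E^{1/p},\qquad\kappa^{-1}\|\cdot\|_\alpha\le H\le\|\cdot\|_\alpha.$$

*In $N^C\log W$ steps, where $C=C(p,\alpha,\kappa,\epsilon)$, one finds with probability at least $1/2$ a function $v\in X_0$ with $R(v)\le(1+\epsilon)\min R$.*

*Proof.* Let $u^*$ be a minimizer, scaled so that $J(u^*)=\Lambda^{1/p}$. Since $\min R\le\kappa^2\lambda$, (3.1) gives

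$$E(u^*)\le\Lambda,\qquad\|u^*\|_\alpha\le\tfrac12,\qquad H(u^*)\ge\frac1{4\kappa^2}.$$

Sample $y$ by Proposition 3.1(1), with $\eta=\epsilon/(32\kappa^2)$. Choose $q\in\partial H(y-\bar y)$, and let $v$ maximize $\langle q,\cdot\rangle$ over $\{J\le\Lambda^{1/p}\}$. If $\|y-u^*\|_\alpha\le\eta$, then $H(y-\bar y-u^*)\le2\eta$. Therefore

$$H(v)\ge\langle q,v\rangle\ge\langle q,u^*\rangle\ge H(y-\bar y)-2\eta\ge H(u^*)-4\eta\ge(1-\epsilon/2)H(u^*).$$

This gives $R(v)\le(1+\epsilon)R(u^*)$. Repeat the experiment $N^C$ times and keep the best result. ∎

**Remark 3.1.** On graphs of bounded degree, the functionals $J_\beta(u)=\sum_i(\sum_jw_{ij}|u_i-u_j|^\beta)^{1/\beta}$ of Feld et al. (2019) are within a bounded factor of a weighted total variation. The theorem therefore covers them, including the isotropic case $\beta=2$. If the zero-mean scheme of that paper is started from a successful output, its cluster points are eigenfunctions with eigenvalue at most $(1+\epsilon)\min R$.

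### 3.2 Polynomial dependence on the accuracy

Near a minimizer, the current iterate can serve as the majorant $\omega$. We show that each further bit of accuracy then costs only a constant factor in probability.

**Theorem 3.2** (Fully polynomial bound). *Let $1<p\le2<\alpha<\infty$, $J=E^{1/p}$ and $H=\|\cdot\|_\alpha$. In $(N/\epsilon)^C\log W$ steps, where $C=C(p,\alpha)$, one finds with probability at least $1/2$ a function $u\in X_0$ with $R(u)\le(1+\epsilon)\lambda$.*

*Proof.* Give $X_0$ the norm $[u]=(E(u)/\Lambda)^{1/p}$. Let $u^*$ be a minimizer with $[u^*]=1$, and put $\mu=\|u^*\|_\alpha\in[1/4,1/2]$. Then $\|u\|_\alpha\le\mu[u]$ on $X_0$. Put $q(x)=|x|^{\alpha-2}x$, and let $T(x)$ maximize $\langle q(x),\cdot\rangle$ over the unit ball of $X_0$.

*Stability.* Let $v=T(x)$. For $1<p\le2$, any $L^p$ norm satisfies

$$\Big\|\frac{a+b}2\Big\|^2+(p-1)\Big\|\frac{a-b}2\Big\|^2\le\frac{\|a\|^2+\|b\|^2}2$$

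(Ball, Carlen & Lieb 1994). Hence $[(v+u^*)/2]\le1-\frac{p-1}8[v-u^*]^2$. Also $\langle q(u^*),\cdot\rangle\le\mu^\alpha[\,\cdot\,]$ on $X_0$, with equality at $u^*$. Using $\langle q(x),v-u^*\rangle\ge0$, we get

$$\mu^\alpha\frac{p-1}4[v-u^*]^2\le\langle q(u^*),u^*-v\rangle\le\langle q(x)-q(u^*),v-u^*\rangle.$$

With $\alpha'=\alpha/(\alpha-1)$, this implies

$$[T(x)-u^*]\le C_1\|q(x)-q(u^*)\|_{\alpha'}.\tag{3.3}$$

By Hölder's inequality, $q$ is $C_2$-Lipschitz from $\{\|x\|_\alpha\le2\}$ to $\ell^{\alpha'}$. Both constants depend only on $p$ and $\alpha$.

*Halving the error.* Fix a large $L\ge1$. Suppose that $u\in X_0$ satisfies $[u]\le1$ and $[u-u^*]\le\rho\le1/L$. Put $h=(u^*-u)/\rho$, so that $[h]\le1$. Let $g$ be $h$ clipped pointwise to the interval $[-L|u|,L|u|]$. Then

$$|\nabla_eg|\le\max\{|\nabla_eh|,\,L|\nabla_eu|\}.$$

Thus $g/(2L)$ has energy at most $\Lambda$ and is dominated by $|u|$. By Proposition 3.1(2), we can sample $y$ with $\|y-g\|_\alpha\le1/L$, with probability at least some $c=c(p,\alpha,L)>0$. In that event,

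$$\|q(u+\rho y)-q(u+\rho g)\|_{\alpha'}\le C_2\rho/L.$$

The functions $u+\rho g$ and $u^*=u+\rho h$ differ only where $|h|>L|u|$. There, both have modulus at most $2|h|/L$, and they differ by at most $\rho|h|$. Since $\|h\|_\alpha\le1$,

$$\|q(u+\rho g)-q(u^*)\|_{\alpha'}\le(\alpha-1)(2/L)^{\alpha-2}\rho.$$

Because $\alpha>2$, we can choose $L=L(p,\alpha)$ so that (3.3) gives

$$[T(u+\rho y)-u^*]\le\rho/2.$$

*Iteration.* By Proposition 3.1(1) and (3.3), we obtain $u_0=T(y)$ with $[u_0-u^*]\le1/L$, with probability at least $N^{-C}$. Apply the halving step $t=\lceil\log_2(2/\epsilon)\rceil$ times, with fresh randomness and $\rho=2^{-j}/L$ for $j=0,\dots,t-1$.

With probability at least $N^{-C}c^t$, the last iterate satisfies $[u]\le1$ and $[u-u^*]\le\epsilon/2$. Then $\|u\|_\alpha\ge\mu(1-\epsilon/2)$, and so $R(u)\le(1+\epsilon)\lambda$. The reciprocal of this probability is polynomial in $N/\epsilon$, and repetition completes the proof. ∎

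## 4 Total variation and Cheeger cut minimization

Now let $p=1$ and $J=E$. Let $H$ be a permutation-invariant seminorm on $\mathbb R^V$ whose kernel is the constants. The values $H(\mathbf 1_B)$ depend only on $|B|$, and we assume they are given. Write $R(B)=R(\mathbf 1_B)$. By the co-area formula and convexity of $H$, every nonconstant $u$ has a level set $B$ with $R(B)\le R(u)$.

Fix a set $A$, unknown to the algorithm, with $1\le s=|A|\le N/2$ and $c=\operatorname{cut}(A)$. Assume that, for some $0<\theta<1$ and $\kappa\ge1$,

$$\operatorname{cut}(B)\ge\frac c\kappa\Big(\frac{|B|}s\Big)^\theta\qquad\text{whenever }|B|\le s.\tag{4.1}$$

Lemma 2.4 approximates $A$ by a few cells. To avoid guessing them, we merge cells at random everywhere in the graph. The procedure uses ideas from random contraction (Karger & Stein 1996), random separation (Cai, Chan & Chan 2006) and improvement of cuts by flows (Andersen & Lang 2008).

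Let $\hat s\in[s,2s)$ and $\hat c\in[c,2c)$ be powers of two. All possible pairs will be tried. Take $\delta\le1/4$ from Lemma 2.4, with parameters $2\kappa$ and $\eta=\epsilon/40$. Put

$$n_0=\lceil4/\delta^2\rceil,\qquad r=\lceil2e^{144/\epsilon}\rceil,\qquad K=4\hat c/\hat s\in(2c/s,\,8c/s).$$

---

**Algorithm 2:** Minimization by merging cells

**Data:** $H,\theta,\kappa,\epsilon,\hat s,\hat c$. **Result:** the best proper nonempty set recorded, if any.

**Initialization:** run Algorithm 1 with $\Lambda=\hat c/(2\kappa\hat s^\theta)$ and $m=\delta\hat s$.

**Repeat** $n_0$ times, in the $K$-network of the current cells:

1. For each cell $Q$, find a minimum cut separating its terminal from all other terminals. Record the set $B_Q\subseteq V$ of vertices on its side.
2. Put each terminal in a set $\mathcal R$ independently with probability $1/r$. Let $Y$ be the $\mathcal R$-side of a minimum cut between $\mathcal R$ and the other terminals.
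3. In the network induced on $Y$, make each terminal a source independently with probability $1/3$. Decompose the current, and let $f_{QQ'}$ be the amount carried between the terminals of $Q$ and $Q'$.
4. Mark each pair $\{Q,Q'\}$ independently with probability $f_{QQ'}/(f_{QQ'}+\hat c)$. Merge the cells connected by marked pairs.

---

By co-area, (4.1) implies (2.2) for these parameters, since $2m\le s$. Also $c\le2\kappa\Lambda\hat s^\theta$. Apply Lemma 2.4 to $\mathbf 1_A$, with size parameter $\hat s$. With probability at least $1/2$, there is a union $U$ of at most $n_0$ initial cells with

$$|U\triangle A|\le\epsilon s/20.\tag{4.2}$$

Fix such a $U$, and consider a round in which it is still a union of cells. Identify cells with their terminals, and let $\mathcal U$ be the set of cells in $U$. For a set $\mathcal S$ of terminals, let $F(\mathcal S)$ be the minimum cut between $\mathcal S$ and the other terminals. Thus

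$$F(\mathcal S)=\min_{B\subseteq V}\ \operatorname{cut}(B)+K\,\Big|B\triangle\bigcup\mathcal S\Big|.$$

The function $F$ is submodular, because the cut function is. Taking $B=A$ gives $F(\mathcal U)\le(1+2\epsilon/5)c\le2c$.

**Lemma 4.1** (Alternative). *Either line 1 records a set with $R(B_Q)\le(1+\epsilon)R(A)$, or*

$$\sum_{Q\in\mathcal U}F(Q)-F(\mathcal U)\ge\epsilon c/2.\tag{4.3}$$

*Proof.* Put $\zeta=\mathbf 1_A/s-\mathbf 1_{V\setminus A}/(N-s)$, so that $\|\zeta\|_\infty=1/s$. Averaging a function $u$ over the permutations that preserve $A$ gives $\langle\zeta,u\rangle\mathbf 1_A$ plus a constant. Hence $H(u)\ge H(\mathbf 1_A)\langle\zeta,u\rangle$.

If the first alternative fails, then $\operatorname{cut}(B_Q)\ge(1+\epsilon)c\langle\zeta,\mathbf 1_{B_Q}\rangle$ for all $Q$. This holds also when $B_Q$ is empty or equals $V$. Since $K\ge(1+\epsilon)c\|\zeta\|_\infty$,

$$F(Q)=\operatorname{cut}(B_Q)+K|B_Q\triangle Q|\ge(1+\epsilon)c\langle\zeta,\mathbf 1_Q\rangle.$$

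By (4.2), the sum over $\mathcal U$ is at least $(1+\epsilon)(1-\epsilon/20)c\ge(1+9\epsilon/10)c$. Subtracting the bound on $F(\mathcal U)$ gives (4.3). ∎

**Lemma 4.2** (Separation). *Condition on $\mathcal U\subseteq\mathcal R$. In the network induced on $Y$, let $\Gamma$ be the minimum cut between $\mathcal U$ and $\mathcal R\setminus\mathcal U$, and let $\operatorname{cap}_Y$ denote capacity. Then*

$$\Gamma\le F(\mathcal U),\qquad\mathbb E\,\Gamma\le\frac{F(\mathcal U)}{\ln(r/2)},\qquad2\sum_{Q\in\mathcal U}\operatorname{cap}_Y(Q)\ge\sum_{Q\in\mathcal U}F(Q)-F(\mathcal U).$$

*Proof.* In this proof $\operatorname{cut}$ refers to the whole $K$-network. Let $A^*$ be the $\mathcal U$-side of a cut of value $F(\mathcal U)$. Restricting this cut to $Y$ proves the first bound.

For the second, color the terminals outside $\mathcal U$ independently and uniformly with $r$ colors. Let $\mathcal R_l$ consist of $\mathcal U$ and color class $l$. Each $\mathcal R_l$ has the conditional law of $\mathcal R$. Define $Y_l$ and $\Gamma_l$ accordingly, and use the notation of Lemma 2.2.

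The terminals in $Z_l\cup A^*$ are exactly $\mathcal R_l$. Minimality of $Y_l$ gives $\operatorname{cut}(Y_l)\le\operatorname{cut}(Z_l)+F(\mathcal U)$. By Lemma 2.2,

$$\sum_{j=2}^{r-1}\operatorname{cut}(\{n>j\})\le rF(\mathcal U).$$

Each set $\{n>j\}$ in this sum separates $\mathcal U$ from the other terminals. An edge leaving it lies inside at most $j$ of the sets $Y_l$. Hence $\sum_l\Gamma_l\le j\operatorname{cut}(\{n>j\})$. Divide by $j$, sum over $j$, and use $\sum_{j=2}^{r-1}1/j\ge\ln(r/2)$. Taking expectations proves the second bound.

For the third, split $Y=Y'\sqcup Y''$ along a cut realizing $\operatorname{cap}_Y(Q)$. Then

$$F(\mathcal R)=\operatorname{cut}(Y')+\operatorname{cut}(Y'')-2\operatorname{cap}_Y(Q)\ge F(Q)+F(\mathcal R\setminus\{Q\})-2\operatorname{cap}_Y(Q).$$

List $\mathcal U$ as $Q_1,Q_2,\dots$. Submodularity gives

$$F(\mathcal R)-F(\mathcal R\setminus\{Q_j\})\le F(\{Q_1,\dots,Q_j\})-F(\{Q_1,\dots,Q_{j-1}\}).$$

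The right sides sum to $F(\mathcal U)$, which proves the claim. ∎

**Lemma 4.3** (Progress). *Assume (4.3). With probability at least $\nu=r^{-n_0}e^{-2}\epsilon/792$, line 4 merges two cells of $U$ and merges no cell of $U$ with a cell outside it.*

*Proof.* The event $\mathcal U\subseteq\mathcal R$ has probability at least $r^{-n_0}$. Condition on it. Let $f_{\rm in}$ be the total amount between cells of $\mathcal U$, and $f_{\rm out}$ the total amount between $\mathcal U$ and the other cells. Then

$$f_{\rm out}\le\Gamma\le2c,\qquad f_{\rm in}\le K|U|\le9c.$$

By Lemma 2.3, given $Y$, a terminal $Q$ emits at least $\operatorname{cap}_Y(Q)/9$ in expectation. By Lemma 4.2 and (4.3), the terminals of $\mathcal U$ together emit at least $\epsilon c/36$ in expectation. Lemma 4.2 also gives $\mathbb E\,\Gamma\le\epsilon c/72$. Therefore $\mathbb Ef_{\rm in}\ge\epsilon c/72$.

Given the current, no crossing pair is marked with probability at least $e^{-f_{\rm out}/\hat c}\ge e^{-2}$. Independently, some inner pair is marked with probability at least

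$$\frac{f_{\rm in}}{f_{\rm in}+\hat c}\ge\frac{f_{\rm in}}{11c}.$$

Multiply these bounds and take expectations. ∎

The running time relies on three published results.

- Minimum cuts isolating each terminal from the others can all be found, with disjoint sides, by $O(\log N)$ maximum flows on graphs with $O(M)$ edges (Li & Panigrahi 2020).
- Dynamic trees make a flow acyclic, and list the endpoints and amounts of a path decomposition, in $O(M\log N)$ operations (Sleator & Tarjan 1983).
- A maximum flow with polynomially bounded integer capacities can be found deterministically in time $M^{1+o(1)}$ (van den Brand et al. 2023).

**Theorem 4.1** (Almost linear time). *Fix $\theta\in(0,1)$, $\kappa\ge1$ and $\epsilon$. Let $H$ be as above, and let $A$ satisfy (4.1), with $1\le|A|\le N/2$. With $O(\log^3(NW))$ maximum flows on graphs with $O(M)$ edges, one finds with probability at least $1/2$ a set $B$ with $R(B)\le(1+\epsilon)R(A)$. For polynomially bounded $W$, the total time is $M^{1+o(1)}$.*

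*Proof.* Take the correct $\hat s,\hat c$ and assume (4.2). In each round, either a suitable set is recorded or Lemma 4.3 applies. In the latter case, with probability at least $\nu$, the set $U$ becomes a union of fewer cells. When it is a single cell, the left side of (4.3) is zero, so a suitable set is recorded.

One run therefore succeeds with probability at least $\nu^{n_0}/2$. This depends only on $\theta,\kappa,\epsilon$, so a bounded number of runs suffices. Each run uses $O(\log N)$ maximum flows, and there are $O(\log^2(NW))$ pairs $(\hat s,\hat c)$.

The sets $B_Q$ of one round are disjoint, so their quotients can be evaluated in linear time. The added capacities are powers of two. After scaling, all capacities are integers bounded by a polynomial in $NW$, and the cited time bounds apply. ∎

**Corollary 4.1** (Total variation ground states). *Fix $1<\alpha<\infty$ and $\epsilon$. On every connected graph, problem (1.2) with $p=1$ can be solved within $1+\epsilon$, with the cost and probability of Theorem 4.1.*

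*Proof.* Take $H(u)=\|u-\bar u\|_\alpha$, and a minimizing set $A$ with $s=|A|\le N/2$. For $|B|\le s$, minimality and (1.3) give

$$\operatorname{cut}(B)\ge c\,\frac{H(\mathbf 1_B)}{H(\mathbf 1_A)}\ge\frac c4\Big(\frac{|B|}s\Big)^{1/\alpha}.$$

So (4.1) holds with $\kappa=4$ and $\theta=1/\alpha$. ∎

**Corollary 4.2** (Cheeger cut). *Fix $d>1$, $\kappa\ge1$ and $\epsilon$. Let $h=\min_{1\le|B|\le N/2}\operatorname{cut}(B)/|B|$, and assume*

$$\operatorname{cut}(B)\ge\kappa^{-1}h\,N^{1/d}|B|^{1-1/d}\qquad\text{whenever }|B|\le N/2.\tag{4.4}$$

*Then a cut with Cheeger ratio at most $(1+\epsilon)h$ can be found with the cost and probability of Theorem 4.1.*

*Proof.* Take $H(u)=\min_t\|u-t\|_1$ and an optimal set $A$ with $s=|A|\le N/2$. Since $c=hs$ and $s\le N$, inequality (4.4) implies (4.1) with $\theta=1-1/d$. ∎

## 5 Conclusion

For $\alpha>p$, the nonconvex problem (1.2) can be solved to any fixed relative accuracy, on every connected graph, by polynomially many convex subproblems. For $1<p\le2<\alpha$ the dependence on the accuracy is polynomial too. For the total variation and fixed accuracy, polylogarithmically many maximum flows suffice.

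The constants in the proofs are very large, and we make no claim about practical performance. The guarantees concern the randomized algorithms above, not the descent flow from an arbitrary starting point. We do not know whether Theorem 3.2 extends to the remaining exponents $1<p<\alpha$.

## A Finite precision

For fixed rational $p,\alpha$ and the quotient (1.2), the step counts of Section 3 give polynomial bit complexity. The subproblems are linear programs if $p=1$, and uniformly convex problems otherwise. The ellipsoid method solves them to $b$ bits in time polynomial in $b$ and the input size.

Polynomially many bits suffice. After adjusting constants, the proofs of Theorems 3.1 and 3.2 tolerate errors in each inverse power step that are small multiples of $\epsilon$ and $\rho$, respectively.

In Algorithm 1 with $p>1$, use the decomposition in which a path leaves each vertex along an arc chosen in proportion to its current. Then $\pi(i)$ can be sampled by a walk along or against the current. Suppose all currents are perturbed by at most $\xi$. At a vertex with throughput $z>0$, the transition law changes by $O(N\xi/z)$ in total variation. The exact walks together visit that vertex at most $z/K_t$ times in expectation. The exact and perturbed rounds can therefore be coupled to agree except with probability $O(N^2\xi/K_t)$.

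## B The restriction $p>1$ in Theorem 3.2

**Proposition B.1.** *Let $p=1$ and let $\alpha>1$ be rational. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm finds a $(1+\epsilon)$-minimizer of (1.2) in time polynomial in $N$, $\log W$ and $1/\epsilon$.*

*Proof.* We reduce from minimum bisection (Garey, Johnson & Stockmeyer 1976). Let $G_0$ be an unweighted graph with vertex set $V_0$ of even size $n$. Choose integers $n\ll a\ll L\ll N$, each a sufficiently large fixed power of the previous one.

Add a set $S$ of $a-n/2$ vertices, and a set $S'$ that brings the total to $N$. Connect each of the two sets by a path with weights $N^3$. Join each vertex of $V_0$ to one vertex of $S$ with weight $L(\alpha a/n-1/2)$, and to one vertex of $S'$ with weight $L(\alpha a/n+1/2)$. A common rescaling makes the weights integers.

Let $H(u)=\|u-\bar u\|_\alpha$. For $B\subseteq V_0$ put $j=|B|-n/2$. Then

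$$\operatorname{cut}(S\cup B)=L(\alpha a+j)+\operatorname{cut}_{G_0}(B),\qquad H(\mathbf 1_{S\cup B})=(a+j)^{1/\alpha}\big(1+O(L^{-3})\big).$$

Up to a factor $1+O(L^{-3})$, the quotient $R(S\cup B)/(L\alpha a^{1-1/\alpha})$ equals $1+\operatorname{cut}_{G_0}(B)/(L\alpha a)$ when $j=0$. When $j\ne0$, it is at least $1+c_\alpha a^{-2}$ for some $c_\alpha>0$, by strict concavity of $t^{1/\alpha}$.

A set that splits $S$ or $S'$ has $R\ge N^2/2$. A nonempty subset of $V_0$ has $R\ge L\alpha a/n$. Both values are much larger than $L\alpha a^{1-1/\alpha}$. Up to complements, these cases cover all sets. With $\epsilon=L^{-3}$, the best level set of a $(1+\epsilon)$-minimizer therefore gives a minimum bisection of $G_0$. ∎

## References

- Andersen, R. & Lang, K. (2008). An algorithm for improving graph partitions, *SODA*.
- Arora, S., Ge, R. & Sinop, A. K. (2013). Towards a better approximation for sparsest cut?, *FOCS*; arXiv:1304.3365.
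- Arora, S., Rao, S. & Vazirani, U. (2009). Expander flows, geometric embeddings and graph partitioning, *J. ACM* **56**.
- Bakry, D., Coulhon, T., Ledoux, M. & Saloff-Coste, L. (1995). Sobolev inequalities in disguise, *Indiana Univ. Math. J.* **44**.
- Ball, K., Carlen, E. & Lieb, E. (1994). Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* **115**.
- Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D. & Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications, *STOC*.
- Bresson, X., Laurent, T., Uminsky, D. & von Brecht, J. (2012). Convergence and energy landscape for Cheeger cut clustering, *NIPS*.
- Bungert, L. & Burger, M. (2021). Gradient flows and nonlinear power methods for the computation of nonlinear eigenfunctions, arXiv:2105.08405.
- Cai, L., Chan, S. M. & Chan, S. O. (2006). Random separation: a new method for solving fixed-cardinality optimization problems, *IWPEC*.
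- Cohen, A., DeVore, R., Petrushev, P. & Xu, H. (1999). Nonlinear approximation and the space $BV(\mathbb R^2)$, *Amer. J. Math.* **121**.
- Feld, T., Aujol, J.-F., Gilboa, G. & Papadakis, N. (2019). Rayleigh quotient minimization for absolutely one-homogeneous functionals, *Inverse Problems* **35**.
- Garey, M., Johnson, D. & Stockmeyer, L. (1976). Some simplified NP-complete graph problems, *Theoret. Comput. Sci.* **1**.
- Hayden, P., Headrick, M. & Maloney, A. (2013). Holographic mutual information is monogamous, *Phys. Rev. D* **87**.
- Hein, M. & Bühler, T. (2010). An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA, *NIPS*.
- Karger, D. & Stein, C. (1996). A new approach to the minimum cut problem, *J. ACM* **43**.
- Khandekar, R., Rao, S. & Vazirani, U. (2009). Graph partitioning using single commodity flows, *J. ACM* **56**.
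- Li, J. & Panigrahi, D. (2020). Deterministic min-cut in poly-logarithmic max-flows, *FOCS*.
- Morris, B. & Peres, Y. (2005). Evolving sets, mixing and heat kernel bounds, *Probab. Theory Related Fields* **133**.
- OpenAI (2026). Constant-factor hardness of uniform sparsest cut, preprint, github.com/openai/math.
- Sleator, D. & Tarjan, R. (1983). A data structure for dynamic trees, *J. Comput. System Sci.* **26**.
- van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S. & Sidford, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow, *FOCS*.
- Varopoulos, N. (1985). Hardy–Littlewood theory for semigroups, *J. Funct. Anal.* **63**.
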